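# Minimax rates for the density of individual treatment effects with discrete or continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the density of individual treatment effects can be estimated, in sup norm, in a nonseparable triangular model with a binary endogenous treatment and a binary instrument. The available rates require discrete covariates. We allow $k$ continuous covariates, with smoothness $P\ge1$ in the outcome and $s>0$ in the covariates. At effect levels that are crossed with nonzero slope, the minimax rate is $n^{-\rho}$ up to logarithmic factors, where
$$\rho=\min\Big\{\frac{P}{2P+1},\ \frac{4P-2}{(4+k/s)P+1},\ \frac{P}{2+k/s}\Big\}.$$
If $k/s<\min\{2P-1,\ 4-1/P-2/P^2\}$, it is exactly $(\ln n/n)^{P/(2P+1)}$, as if the effects were observed. We also find the exact minimax rate with discrete covariates. The exponent $P/(2P+2)$ of Feng, Vuong and Xu is minimax under a uniform version of their conditions, and the threshold for the faster rate is Hölder continuity of order $1/2$ of the outcome densities.

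**Keywords:** Individual treatment effects, triangular models, continuous covariates, minimax rates, nonlinear functionals

## 1. Introduction

In a nonseparable model, people with the same covariates can respond differently to a treatment. The distribution of these individual treatment effects (ITE) shows how the gains and losses from a program are spread. See e.g. Heckman, Smith and Clements (1997). When the outcome is monotone in a scalar disturbance, Vuong and Xu (2017) identify every ITE from a binary instrument.

Feng, Vuong and Xu (2016, hereafter FVX) estimate the ITE of each sampled individual and smooth the estimates with a kernel. For a density with $P$ derivatives, their Theorem 3 gives the uniform rate $(\ln n/n)^{P/(2P+2)}$. Under additional conditions on the primitives, Ma, Marmer and Yu (2023) improve this to $(\ln n/n)^{P/(2P+1)}$ and construct confidence bands. We call the latter the *oracle rate*, since it is optimal when the ITEs are observed (see Stone, 1982). Ma, Marmer and Yu (2025) treat the distribution and quantile functions. These results all use discrete covariates, so that each ITE is estimated at the rate $n^{-1/2}$. Variables such as income and age must first be grouped, although an instrument that is valid given income need not be valid given an income bracket.

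In this paper, we obtain the minimax exponent for any number of continuous covariates, any smoothness $s>0$ in them, and any $P\ge1$. This yields a sharp threshold on $k/s$ for the oracle exponent. For instance, with two derivatives in every variable, the oracle rate is attainable with five continuous covariates and unattainable with seven. For discrete covariates, we show that the minimax rate is
$$(\ln n/n)^{P/(2P+1)}+n^{-P/(2P+2-2\beta)}$$
when the outcome densities are $\beta$-Hölder, and that the FVX estimator attains it. The two exponents in the literature are the cases $\beta=0$ and $\beta\ge1/2$.

Heterogeneity has also been studied through conditional average effects. Kennedy, Balakrishnan, Robins and Wasserman (2024) give minimax rates for these effects, while Chernozhukov, Fernández-Val and Luo (2018) and Munch and Gerds (2026) consider their distribution. Chen and Gao (2025) obtain one-dimensional rates for integrals over level sets of sufficiently smooth functions. Our target is also an integral over an unknown hypersurface. Here the surface depends on distribution functions, the integrand depends on their derivatives, and smoothness in the covariates may be arbitrarily low.

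Our approach writes the ITE density as an integral over the zeros of an observable function and corrects a pilot estimate of those zeros to high order. The general tools are borrowed. Expansions around a pilot, with unbiased estimation of the resulting polynomials, come from Bickel and Ritov (1988), Birgé and Massart (1995) and Nemirovski (2000). Keeping only some combinations of resolutions follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Taking medians over blocks goes back to Nemirovsky and Yudin (1983). The lower bounds use correlated random signs as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and moment matching as in Lepski, Nemirovski and Spokoiny (1999).

Section 2 presents the model, the density formula and the estimators. Section 3 gives the upper and lower bounds. The Appendix contains all proofs.

## 2. Model, Identification and Estimation

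### 2.1. The triangular model

We observe $n$ independent copies of $W=(Y,D,Z,X)$, where $D$ and $Z$ are binary and
$$Y=q(D,X,U),\qquad D=1\{\nu\le m(X,Z)\}.$$
Throughout, $q(d,x,\cdot)$ is continuous and strictly increasing on an interval containing the values of $U$, $Z\perp(U,\nu)\mid X$, and $m(x,0)<m(x,1)$. The potential outcomes $Y_d=q(d,X,U)$ have densities given $X$. The ITE is $\Delta=Y_1-Y_0$, and we estimate its density $f_\Delta$ on a compact interval $I$ in the sup norm $\|\cdot\|_I$. The counterfactual mapping is $\phi_x=q(1,x,q^{-1}(0,x,\cdot))$. Thus $\Delta=\tau_X(Y_0)$, where $\tau_x(y)=\phi_x(y)-y$.

Let $g_{dz}(y,x)$ be the joint density of $W$, with respect to counting or Lebesgue measure in $x$. Put $G_{dz}(y,x)=\int_{-\infty}^yg_{dz}(t,x)\,dt$ and $\pi_z(x)=\sum_dG_{dz}(\infty,x)$. As in Imbens and Rubin (1997),
$$\Gamma_{dx}(y)\equiv\frac{G_{dd}(y,x)}{\pi_d(x)}-\frac{G_{d,1-d}(y,x)}{\pi_{1-d}(x)}=\Pr\big(Y_d\le y,\ m(x,0)<\nu\le m(x,1)\mid X=x\big).$$
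We write $\gamma_{dx}=\Gamma_{dx}'$ for this unnormalized complier density.

The $r$-Hölder norm of a function is the sum of the sup norms of its derivatives of order less than $r$ and the $(r+1-\lceil r\rceil)$-Hölder constants of the highest ones. Fix a real $P\ge1$ and a constant $L\ge4$. Let $\eta=1/L$, and let $J^\eta$ be the open $\eta$-neighborhood of an interval $J$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $L$, $I$, $k$, the smoothness indices and the kernel. We consider two alternative assumptions.

**Assumption 1** (discrete covariates): Let $\beta\in[0,1]$.

(i) $X$ takes at most $L$ values, and $\pi_z(x)\ge\eta$.

(ii) The support of $Y_d$ given $X=x$ is a known compact interval $S_{dx}\subset[-L,L]$. On it, $\gamma_{dx}\ge\eta$, and $g_{dz}(\cdot,x)$ is continuous, bounded by $L$, and satisfies $|g_{dz}(y,x)-g_{dz}(y',x)|\le L|y-y'|^\beta$.

(iii) On $I^\eta$, $\Delta$ has a density with $P$-Hölder norm at most $L$.

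Denote this class by $\mathcal D(P,\beta)$. The case $\beta=0$ is a version of the conditions of FVX with uniform constants.

**Assumption 2** (continuous covariates): Let $s>0$ and $X\in[0,1]^k$. There are known compact intervals $J_{dx}\subset[-L,L]$, with endpoints measurable in $x$, such that for all $d,z,x$:

(i) $\pi_z\ge\eta$, the $s$-Hölder norm of $\pi_z$ is at most $L$, and $\gamma_{dx}\ge\eta$ on $J_{dx}^\eta$.

(ii) $g_{dz}(\cdot,x)$ has $P$-Hölder norm at most $L$ on $J_{dx}^\eta$. For $y\in J^\eta_{dx}$, both $g_{dz}(y,\cdot)$ and $G_{dz}(y,\cdot)$ have $s$-Hölder norm at most $L$ on $\{x'\in[0,1]^k:|x'-x|_\infty\le\eta\}$.

(iii) If $\tau_x(y)\in I^\eta$, then $[y-\eta,y+\eta]\subset J_{0x}$, $[\phi_x(y)-\eta,\phi_x(y)+\eta]\subset J_{1x}$, and $|\tau_x'(y)|\ge\eta$.

Denote this class by $\mathcal C(P,s)$. The covariate density and the instrument propensity are unknown. The windows $J_{dx}$ need only cover the individuals whose effects are near $I$, so outcomes may be unbounded. Part (iii) allows $\tau_x$ to be nonmonotone, with a number of branches that is unknown and varies with $x$. It excludes stationary points at levels in $I^\eta$. With discrete covariates, such a slope bound already follows from boundedness of $f_\Delta$, as shown in Section A.2.

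Example 2.1 (Location and scale): Let $Y=\mu(D,X)+\sigma(D,X)U$, with $(U,\nu)$ nondegenerate bivariate normal and independent of $(X,Z)$. Suppose that $\mu,\sigma,m,\pi_z$ are $s$-Hölder in $x$. Suppose also that $\sigma$, $\pi_z$, $m(x,1)-m(x,0)$ and $|\sigma(1,x)-\sigma(0,x)|$ are bounded away from zero. Then Assumption 2 holds for any $P$ and $I$, with large enough windows and $L$.

### 2.2. Identification

Monotonicity of $q$ gives the identity of Vuong and Xu (2017),
$$\Gamma_{1x}(\phi_x(y))=\Gamma_{0x}(y).\tag{1}$$
We use it to express $f_\Delta$ without inverse functions. For given $(x,\delta)$, let $J(x,\delta)=J_{0x}\cap(J_{1x}-\delta)$. Suppressing $x$, define
$$\begin{aligned}T(y)&=\pi_0[G_{01}(y)+G_{11}(y+\delta)]-\pi_1[G_{00}(y)+G_{10}(y+\delta)],\\ M(y)&=(\pi_0+\pi_1)[g_{00}(y)g_{11}(y+\delta)-g_{01}(y)g_{10}(y+\delta)].\end{aligned}$$
The zeros of $T$ are the points where the conditional distribution functions of $Y-\delta D$ given $Z=0$ and $Z=1$ meet. Let $\mathcal Z(x,\delta)$ be the set of zeros in $J(x,\delta)$.

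**Lemma 1.** *Under Assumption 2, $\Delta$ has a density on $I$ with $P$-Hölder norm at most $C$, namely*
$$f_\Delta(\delta)=\int_{[0,1]^k}\sum_{y\in\mathcal Z(x,\delta)}\frac{M(y)}{|T'(y)|}\,dx.\tag{2}$$
*For $\delta\in I$, the $c$-neighborhood of each zero lies in $J(x,\delta)$, and $|T'|\ge c$ on it. In particular, the zeros are $c$-separated and there are at most $C$ of them. Moreover, $|T(y)|\ge c\min\{1,\operatorname{dist}(y,\mathcal Z(x,\delta))\}$ on $J(x,\delta)$.*

### 2.3. Estimation

Let $K$ be a smooth function supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for integers $1\le j<P$.

Under Assumption 1 we use the FVX estimator. Let $\hat\Gamma_{dx}$ be the frequency estimator of $\Gamma_{dx}$. Minimizing the sample analogue of their criterion amounts to
$$\hat\phi_{dx}(y)\in\arg\min_{t\in S_{dx}}\int_{\min S_{dx}}^t\big[\hat\Gamma_{dx}(t')-\hat\Gamma_{1-d,x}(y)\big]dt'.$$
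Set $\hat\Delta_i=D_i[Y_i-\hat\phi_{0X_i}(Y_i)]+(1-D_i)[\hat\phi_{1X_i}(Y_i)-Y_i]$ and
$$\hat f_\Delta(\delta)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{\hat\Delta_i-\delta}{h}\Big).$$

Under Assumption 2 we estimate (2). Put
$$p=\frac1P,\quad\kappa=\frac ks,\quad\alpha=\frac1{2+\kappa},\quad\alpha'=\frac1{2+\kappa+p},\quad N=\frac n{\ln n},\quad\varepsilon=N^{-\alpha}.$$
Let $\lambda$ be the largest number such that, with $\mu=\min\{\alpha-p\lambda,\alpha'\}$,
$$\lambda\le\tfrac12,\qquad p\lambda\le\alpha,\qquad(4+\kappa+p)\lambda\le4-2p,\qquad(2+p)\lambda\le1+\mu.\tag{3}$$

Fix $\delta\in I$. We work with a finite list of functions $v_i(y,x)$, called coordinates.

- The *cumulative* coordinates are $\pi_z(x)$ and $G_{dz}(y+d\delta,x)$. They have order $l_i=0$, and we set $\alpha_i=\alpha$.
- The *density* coordinates are $\partial_y^lg_{dz}(y+d\delta,x)$ for $0\le l<P$. They have order $l_i=l$, and we set $\alpha_i=\alpha'$.

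For a resolution $a\in(0,1)$, partition $[0,1]^k$ into cubes of side $1/\lceil a^{-1/s}\rceil$. Let $\Pi_a(x,x')$ be the kernel of the $L_2$ projection on piecewise polynomials of degree less than $s$. We estimate $v_i$ at resolution $a$ by a sample mean of $\mathcal K_{i,a}(y,x;W)$. For $\pi_z$, $G_{dz}$ and $\partial_y^lg_{dz}$, respectively, this is $\Pi_a(x,X)$ times
$$1\{Z=z\},\qquad1\{Y\le y+d\delta,D=d,Z=z\},\qquad\frac{1\{D=d,Z=z\}}{a^{p(1+l)}}K^{(l)}\Big(\frac{y+d\delta-Y}{a^p}\Big).$$
Split the sample into a fixed number of equal parts: one for Step 1, and one for each factor of the longest product in (4) below.

*Step 1: locate the zeros.* For $y\in J(x,\delta)\cap n^{-1}\mathbb Z$, compute the pilot $\hat v_i(y,x)$ at resolution $\varepsilon_i=N^{-\alpha_i}$. Both $T$ and $T'$ are quadratic polynomials in coordinates of order zero. Let $\hat T$ and $\hat T'$ be their plug-in values. Retain the grid points with $|\hat T|\le\varepsilon^{1/2}$, and divide them into groups at the gaps longer than $\varepsilon^{1/4}$. Let $\hat y_j(x)$ be the leftmost minimizer of $|\hat T|$ in the $j$th group.

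*Step 2: expand.* Define $R_0=M/|T'|$, $R_{l+1}=R_l'/T'$ and
$$\Phi=\sum_{0\le l<P}\frac{(-T)^l}{l!}R_l.$$
This is the Taylor polynomial, in the variable $T$, that carries $R_0$ from $y$ to the nearby zero. By induction, $R_l=\operatorname{sign}(T')Q_l/(T')^{2l+1}$, with $Q_0=M$ and $Q_{l+1}=Q_l'T'-(2l+1)Q_lT''$. Thus $Q_l$ is a polynomial in the coordinates, and the orders in each of its monomials sum to $l$.

Evaluate $\Phi$ at $\hat y_j(x)$. Replace $\operatorname{sign}(T')$ by $\operatorname{sign}(\hat T')$, and $(T')^{-2l-1}$ by its Taylor polynomial of degree $\lceil1/\alpha'\rceil$ at $\hat T'$. Substitute $v_i=\hat v_i+e_i$ and multiply out, leaving the constant term $\hat T$ of each factor $T$ intact. After integration in $x$, the result is a finite sum of terms
$$\int A(x)\prod_{i\in\mathcal I}e_i(x)\,dx.\tag{4}$$
The weight $A$ is known from the pilot, and is zero where there is no $j$th group. A coordinate may occur more than once in the list $\mathcal I$. Let $u$ be the number of factors $\hat T$ in $A$. Every other term of a factor $T$ contains a cumulative error $e_i$. Hence
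$$\sum_{i\in\mathcal I}l_i<P,\qquad\sum_{i\in\mathcal I}l_i\le u+\#\{i\in\mathcal I:i\text{ is cumulative}\}.\tag{5}$$

*Step 3: estimate the terms.* Give each factor in (4) its own part of the sample, and let $\bar v_{i,a}(x)$ be the mean of $\mathcal K_{i,a}(\hat y_j(x),x;W)$ over that part. A term with $\mathcal I=\emptyset$ is known. If $|\mathcal I|=1$, replace $e_i$ by $\bar v_{i,a_*}-\hat v_i$, where $a_*=\max\{\varepsilon^P,n^{-P/(2P+1)}\}$. If $|\mathcal I|\ge2$, define the layers
$$\hat e_{i,\varepsilon_i}=\bar v_{i,\varepsilon_i}-\hat v_i,\qquad\hat e_{i,a}=\bar v_{i,a}-\bar v_{i,2a}\quad\text{for }a=\varepsilon_i/2,\ \varepsilon_i/4,\dots$$
Then sum $\int A\prod_i\hat e_{i,a_i}\,dx$ over the choices of layers with
$$B\equiv\varepsilon^u\prod_{i\in\mathcal I}a_i^{1-pl_i}\ge N^{-\lambda}.\tag{6}$$
Adding over all terms and all $j$ gives an estimate $f^\circ(\delta)$. It is set to zero if any operation is undefined.

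*Step 4: take medians.* Divide the original sample into $2\lceil8\ln n\rceil+1$ blocks of equal size. Apply Steps 1–3 to each block, with the block size in place of $n$. On an equally spaced grid of $n$ points spanning $I$, let $f^*_\Delta$ be the median of the block estimates. Extend it to $I$ by linear interpolation.

## 3. Asymptotic Properties

We first give upper bounds for the two estimators, and then lower bounds for all estimators. For discrete covariates, let
$$r_n=\max\big\{(\ln n/n)^{P/(2P+1)},\ n^{-P/(2P+2-2\beta)}\big\}.$$

**Theorem 1.** *If $h\to0$ and $nh^2\to\infty$, then uniformly over $\mathcal D(P,\beta)$,*
$$\|\hat f_\Delta-f_\Delta\|_I=O_p\Big(h^P+\sqrt{\frac{\ln n}{nh}}+\frac{h^{\beta-1}}{\sqrt n}\Big).$$
*In particular, the bandwidth $h=r_n^{1/P}$ gives the rate $r_n$.*

At $\beta=0$, this is the rate of FVX without the logarithm. At $\beta=1/2$ it is already the oracle rate, however large $P$ is. The outcome densities therefore need not be differentiable.

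Next, we turn to continuous covariates. Let
$$\rho=\min\Big\{\frac P{2P+1},\ \frac{4P-2}{(4+\kappa)P+1},\ \frac P{2+\kappa}\Big\},\qquad\kappa^*=\min\Big\{2P-1,\ 4-\frac1P-\frac2{P^2}\Big\}.$$
The first entry of $\rho$ is strictly the smallest if and only if $\kappa<\kappa^*$.

**Theorem 2.** *Let $\bar r_n=(\ln n/n)^{P/(2P+1)}$ if $\kappa<\kappa^*$, and $\bar r_n=n^{-\rho}(\ln n)^C$ otherwise. For a suitable $C$ and all large $n$,*
$$\sup_{\mathcal C(P,s)}\Pr\big(\|f^*_\Delta-f_\Delta\|_I>C\bar r_n\big)\le\frac1n.$$

The theorem places no lower limit on the first-step rate $n^{-s/(2s+k)}$. With $P=s=2$ and $k=5$, that rate is $n^{-2/9}$, slower than the familiar $n^{-1/4}$. The ITE density is nevertheless estimated at the rate $(\ln n/n)^{2/5}$.

Call $b_n$ a *lower rate* for a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup\ \Pr\big(\|\check f-f_\Delta\|_I\ge cb_n\big)>0.$$
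The infimum is over all estimators and the supremum is over the class. A lower bound requires that $I$ be compatible with the known supports or windows, so we fix them.

**Theorem 3.** *Let $I=[-1,1]$ and let $L$ be sufficiently large.*

*(a) With two covariate values, $S_{0x}=[-4,4]$ and $S_{1x}=[-8,8]$, the sequence $r_n$ is a lower rate for $\mathcal D(P,\beta)$.*

*(b) With $J_{dx}=[-3,3]$, a lower rate for $\mathcal C(P,s)$ is*
$$\Big(\frac{\ln n}n\Big)^{\frac P{2P+1}}+n^{-\frac{4P-2}{(4+\kappa)P+1}}+n^{-\frac P{2+\kappa}}(\ln n)^{-P}.$$

By part (a), $r_n$ is the exact minimax rate with discrete covariates. Smoothness of $f_\Delta$ alone does not deliver the oracle rate uniformly. The reason is that rough features of the conditional ITE densities can cancel across cells, and an undetectable shift of order $n^{-1/2}$ disturbs the cancellation.

By part (b), $\rho$ is the minimax exponent with continuous covariates. The oracle rate is the exact minimax rate if $k/s<\kappa^*$, and every estimator is polynomially slower if $k/s>\kappa^*$. The second entry of $\rho$ comes from the interaction between the location of a zero of $T$ and the slope of the outcome density there. The third comes from oscillations of that density on a scale at which the zero cannot be located. For $P=s=2$, the exponent is $\min\{2/5,\ 4/(4+k)\}$. The lower bounds use full compliance, so they also apply to randomized experiments under rank invariance.

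We do not determine the exact power of $\ln n$ when $\kappa\ge\kappa^*$. Both estimators use the smoothness indices, and we do not study adaptation or finite sample performance.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Fix $x$ and drop it from the notation. The set $O=\tau^{-1}(I^\eta)$ is open, and its closure lies in $J_0$. By (1) and Assumption 2, $\phi'=\gamma_0/(\gamma_1\circ\phi)$ on $O$, so $\phi$ has bounded $(P+1)$-Hölder norm on each component of $O$. On a component, $\tau$ is strictly monotone, with $\eta\le|\tau'|\le C$, and it sends the endpoints to the boundary of $I^\eta$. Each component is therefore mapped onto $I^\eta$ and has length at least $c$. Hence there are at most $C$ components, and the $j$th contains exactly one solution $y_j$ of $\tau(y)=\delta$.

For $y\in J(x,\delta)$, (1) gives
$$T(y)=\pi_0\pi_1[\Gamma_1(y+\delta)-\Gamma_0(y)]=\pi_0\pi_1[\Gamma_1(y+\delta)-\Gamma_1(\phi(y))].$$
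The function $\Gamma_1$ is nondecreasing, with slope at least $\eta$ within $\eta$ of $y+\delta$. Thus $|T(y)|\ge\eta^3\min\{\eta,|\tau(y)-\delta|\}$. If $|\tau(y)-\delta|<\eta$, then $y$ lies in some component $j$, and $|\tau(y)-\delta|\ge\eta|y-y_j|$. By Assumption 2-(iii), $[y_j-\eta,y_j+\eta]\subset J(x,\delta)$. So the zeros are exactly the $y_j$, and the bound on $|T|$ follows. Also $|T'(y_j)|=\pi_0\pi_1\gamma_1(y_j+\delta)|\tau'(y_j)|\ge\eta^4$, and $T'$ is Lipschitz. This gives the bound on $|T'|$.

Since $Z\perp(U,\nu)\mid X$, the conditional distribution function of $Y_0$ is $[G_{00}(y)+G_{10}(\phi(y))]/\pi_0$. By a change of variables,
$$f_{\Delta|X}(\delta|x)=\sum_j\frac{g_{00}(y_j)+g_{10}(y_j+\delta)\phi'(y_j)}{\pi_0|\phi'(y_j)-1|}=\sum_j\frac{g_{00}(y_j)\gamma_1(y_j+\delta)+g_{10}(y_j+\delta)\gamma_0(y_j)}{\pi_0|\gamma_0(y_j)-\gamma_1(y_j+\delta)|}.$$
Each summand has bounded $P$-Hölder norm in $\delta$. The last numerator equals $(g_{00}g_{11}-g_{01}g_{10})/\pi_1$, and the denominator equals $|T'(y_j)|/\pi_1$. Multiplying by the covariate density $\pi_0+\pi_1$ and integrating gives (2). ∎

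### A.2. Proof of Theorem 1

All stochastic orders are uniform over the class and in $y$ and $\delta$. Let $\omega=\sqrt{h\ln n/n}+h^\beta n^{-1/2}$.

For a subdistribution function with bounded density, the error of its empirical version is $O_p(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. The oscillation of this error over intervals of length $Ch$ is $O_p(\sqrt{h\ln n/n})$, by Bernstein's inequality on a grid of mesh $1/n$ and monotonicity. Fix a cell $x$. Both bounds carry over to $E_d=\hat\Gamma_d-\Gamma_d$, because estimating $\pi_z$ adds only $O_p(hn^{-1/2})$ to the oscillation.

We consider the untreated individuals, for whom $\hat\Delta_i-\Delta_i=e(Y_i)$ with $e=\hat\phi_1-\phi$. The treated are handled in the same way, using $\phi^{-1}$.

*The first-step error.* Both $\hat\Gamma_d$ vanish at the left ends of their supports, and they take a common value at the right ends. The same holds for the $\Gamma_d$.

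If $\hat\phi_1(y)$ is interior, the one-sided first-order conditions bound $|\hat\Gamma_1(\hat\phi_1(y))-\hat\Gamma_0(y)|$ by a jump of $\hat\Gamma_1$, which is $O_p(1/n)$. If $\hat\phi_1(y)$ is the left endpoint, they give $\hat\Gamma_0(y)\le0$. In that case $\eta(y-\min S_0)\le\Gamma_0(y)\le|E_0(y)|$, so $y-\min S_0=O_p(n^{-1/2})$. Moreover, $|\hat\Gamma_0(y)|\le|E_0(y)-E_0(\min S_0)|$. The right endpoint is symmetric. In all cases, by (1),
$$\Gamma_1(\hat\phi_1(y))-\Gamma_1(\phi(y))=E_0(y)-E_1(\hat\phi_1(y))+O_p(\min\{\omega,n^{-1/2}\}).$$
Hence $\sup|e|=O_p(n^{-1/2})=o_p(h)$. Since $\gamma_1$ is $\beta$-Hölder, it follows that
$$e(y)=\frac{E_0(y)-E_1(\phi(y))}{\gamma_1(\phi(y))}+O_p(\omega).$$
The ratio vanishes at both ends of $S_0$, and $\phi$ is Lipschitz. Therefore $e$ oscillates by $O_p(\omega)$ over intervals of length $Ch$, and $e=O_p(\omega)$ within $Ch$ of the ends of $S_0$.

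*The branches of $\tau$.* The derivative $\tau'=\gamma_0/(\gamma_1\circ\phi)-1$ is continuous, bounded and $\beta$-Hölder. A subinterval of $S_0$ of length $t\to0$ containing $y$ has probability at least $\eta^2t$ under the law of $Y_0$ on $\{X=x\}$. Its image under $\tau$ has length at most $(|\tau'(y)|+o(1))t$. As $f_\Delta\le L$, we get $|\tau'|\ge\eta^3$ on $\tau^{-1}(I^\eta)$. Each component $O$ of this set either contains an end of $S_0$ or is mapped onto $I^\eta$. So there are at most $C$ components.

On $\{X=x,D=0,Y\in O\}$, the ITE has the subdensity $[(g_{00}+g_{01})/|\tau'|]\circ\tau^{-1}$, which is bounded and $\beta$-Hölder on $\tau(O)$. Let $\hat f_O$ be the contribution of these individuals to $\hat f_\Delta$. Let $\tilde f_O$ be the same sum with the true ITEs, and $\bar f_O=\mathbb E\tilde f_O$. Integration by parts and the oscillation bound give
$$\sup|\tilde f_O-\bar f_O|=O_p\big(\sqrt{\ln n/(nh)}\big).\tag{7}$$

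*Comparison.* When $\sup|e|\le h$, only observations in $O_\delta=\{y\in O:|\tau(y)-\delta|\le2h\}$ matter at $\delta$. This interval has length at most $Ch$ and contains $O_p(nh)$ observations. If it is empty or contains an end of $S_0$, put $\bar e=0$. Otherwise $[\delta-2h,\delta+2h]\subset\tau(O)$, and we put $\bar e=e(\tau^{-1}(\delta))$. In both cases $e-\bar e=O_p(\omega)$ on $O_\delta$. As $K$ is Lipschitz,
$$\hat f_O(\delta)=\tilde f_O(\delta-\bar e)+O_p(\omega/h)=\bar f_O(\delta-\bar e)+O_p(\omega/h),$$
where the second equality uses (7).

In the second case, $\int K'=0$ and Hölder continuity give $|\bar f_O'|\lesssim h^{\beta-1}$ on $[\delta-h,\delta+h]$. Thus $\bar f_O(\delta-\bar e)-\bar f_O(\delta)=O_p(h^{\beta-1}n^{-1/2})$ in both cases. Summed over components, treatment groups and cells, the $\bar f_O(\delta)$ equal $\int K(t)f_\Delta(\delta+ht)\,dt=f_\Delta(\delta)+O(h^P)$. ∎

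### A.3. Proof of Theorem 2

We begin with the inequality that controls the variance of the products retained in (6).

**Lemma 2.** *Suppose that $|\mathcal I|\ge2$, that (5) and (6) hold, and that $a_i\le\varepsilon_i$ for all $i$. Then for every nonempty $S\subset\mathcal I$,*
$$B^2\,\big(\min_{i\in S}a_i\big)^\kappa\prod_{i\in S}\frac1{Na_i^{1/\alpha_i}}\le N^{-2\lambda}.$$

*Proof.* Write $a_i=N^{-t_i}$, so that $t_i\ge\alpha_i$. Add $u$ cumulative indices outside $S$, each with $t_i=\alpha$. Then $B=N^{-\sigma}$, where
$$\sigma=\sum_it_i-p\sum_il_it_i\le\lambda.$$
With $t=\max_St_i$ and $j=|S|$, we must show that
$$\Xi\equiv2(\lambda-\sigma)+\sum_{i\in S}t_i/\alpha_i-\kappa t\le j.$$

Regard index $i$ as carrying $l_i$ derivatives, each contributing $-pt_i$ to $\sigma$. Let $l=\sum l_i$. By (5), $pl<1$, and each derivative can be paired with its own cumulative index. If $t^*$ is the largest $t_i$ among the density indices, then
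$$\lambda\ge\sigma\ge l\alpha+(1-pl)t^*\ge pl\lambda+(1-pl)t^*.$$
So $t^*\le\lambda$, and each pair contributes at least $\alpha-p\lambda\ge\mu\ge0$ to $\sigma$. Each remaining summand $t_i$ is at least $\alpha'\ge\mu$.

As $|\mathcal I|\ge2$, it follows that $\sigma\ge t_i+\mu$ for a density index. For a cumulative index we have $\sigma\ge t_i$, because a derivative paired with it is offset by the index carrying that derivative. In particular, $t\le\lambda$.

Let $j=1$. For a cumulative index, $\Xi=2(\lambda-\sigma)+2t\le2\lambda\le1$. For a density index, $\Xi=2(\lambda-\sigma)+(2+p)t\le(2+p)\lambda-2\mu\le1$.

Let $j\ge2$ and $\Sigma=\sum_St_i$. Let $j_1$ count the derivatives that are both carried by and paired with indices in $S$. Let $j_2$ count the density indices in $S$. Then $j_1+j_2\le j$ and $j_1\le j-1$. A density index outside $S$ offsets all its own derivatives, and a partner outside $S$ offsets the derivative paired with it. Hence $\sigma\ge\Sigma-pj_1t$, and
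$$\begin{aligned}\Xi&\le2\lambda+p(2j_1+j_2)t+\kappa(\Sigma-t)\\&\le2\lambda+p(2j-1)t+\kappa\big(\min\{jt,\ \lambda+p(j-1)t\}-t\big).\end{aligned}$$
The last expression increases in $t$ up to $t_0=\lambda/(j-p(j-1))$ and is affine on $[t_0,\lambda]$. It suffices to bound it at $\lambda$ and at $t_0$. By (3) and $p\lambda\le\alpha-\mu$, for every real $r\ge1$,
$$(2+p)\lambda+rp\lambda/\alpha\le1+\mu+r(1-\mu/\alpha)\le1+r.\tag{8}$$
At $t=\lambda$, the expression is the left side of (8) with $r=j-1$, so it is at most $j$. At $t=t_0$, it equals $t_0[2j+p+\kappa(j-1)]$. It remains to show that
$$\lambda[2j+p+\kappa(j-1)]\le j^2-pj(j-1).\tag{9}$$

If $j\ge P$, then (8) with $r=(j-1)P$ bounds the left side of (9) by $1+(j-1)P$. The right side exceeds this by $(j-1)(1-p)(j-P)\ge0$.

If $j<P$, then $p<1/2$. By (3), the left side is at most $(j-1)(4+\kappa+p)\lambda\le(j-1)(4-2p)$. The right side exceeds this by $(j-2)[j-2-p(j-1)]\ge0$. ∎

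We now prove the theorem. Fix $\delta\in I$. All bounds are uniform in $\delta$ and over the class, for large $n$.

*Kernel bounds.* For small $a$ and $y\in J(x,\delta)$,
$$|\mathbb E\mathcal K_{i,a}-v_i|\lesssim a^{1-pl_i},\qquad\mathbb E\mathcal K_{i,a}^2\lesssim a^{2(1-pl_i)-1/\alpha_i},\qquad|\mathcal K_{i,a}|\lesssim a^{2-pl_i-1/\alpha_i}.\tag{10}$$
Indeed, $|\Pi_a|\lesssim a^{-\kappa}$, and $\Pi_a(x,\cdot)$ vanishes outside the cube containing $x$. This gives the last two bounds. The projection reproduces polynomials, so by Assumption 2 its error at a fixed outcome value is $O(a)$. For a density coordinate, with $h=a^p$, this error contributes $O(ah^{-l_i})$. Smoothing in $y$ contributes $O(h^{P-l_i})$, which has the same order. Since (10) is pointwise in $(y,x)$, it applies at $y=\hat y_j(x)$ without any regularity of $\hat y_j$.

*The pilot.* At a fixed $y$, the pilot is determined on each cube by a bounded number of sample means, its coefficients in an orthonormal polynomial basis. Multiplied by the sup norm of the basis function, each summand obeys the last two bounds in (10). There are polynomially many cubes and grid points. Bernstein's inequality and a union bound therefore give, with probability at least $7/8$,
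$$|\hat v_i-v_i|\lesssim\varepsilon_i^{1-pl_i}\quad\text{for all }i,\ x\text{ and }y\in J(x,\delta)\cap n^{-1}\mathbb Z.\tag{11}$$
Condition on a pilot satisfying (11). Then $|\hat T-T|\lesssim\varepsilon$ and $|\hat T'-T'|\lesssim N^{-\alpha'}$.

By Lemma 1, every retained grid point is within $C\varepsilon^{1/2}$ of a zero. The grid point nearest to a zero has $|\hat T|\lesssim\varepsilon$, so it is retained. The groups thus correspond one to one to the zeros $y_j$. At $\hat y_j$ we have $|\hat T|+|T|\lesssim\varepsilon$, while $\hat T'$ is bounded away from zero and has the sign of $T'$.

*The expansion.* Near $y_j$, the function $R_0\circ T^{-1}$ has bounded $P$-Hölder norm, and its $l$th derivative at $T(y)$ is $R_l(y)$. Taylor's theorem gives $\Phi(\hat y_j)=R_0(y_j)+O(\varepsilon^P)$. Expanding the reciprocal powers of $T'$ adds an error $O(1/N)$. By (2), $f_\Delta(\delta)$ is the sum of a bounded number of terms (4), up to $O(\varepsilon^P+1/N)$. In each term, $|A|\lesssim\varepsilon^u$.

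*The variance of a product.* Fix a term with $|\mathcal I|\ge2$ and a choice of layers. Let $e_{i,a}=\mathbb E\hat e_{i,a}$ and $\zeta_i=\hat e_{i,a_i}-e_{i,a_i}$. By (10) and (11), $|e_{i,a}|\lesssim a^{1-pl_i}$ and $\sum_ae_{i,a}=e_i$. We have
$$\int A\prod_i\hat e_{i,a_i}\,dx-\int A\prod_ie_{i,a_i}\,dx=\sum_{S\ne\emptyset}\int A_S\prod_{i\in S}\zeta_i\,dx,\qquad A_S=A\prod_{i\notin S}e_{i,a_i}.$$
Here $\zeta_i(x)$ is a centered sample mean of a function $\mathcal L_i(x;W)$, equal to $\mathcal K_{i,a_i}$ or to $\mathcal K_{i,a_i}-\mathcal K_{i,2a_i}$.

The factors use independent samples. So the integral indexed by $S$ is an average of uncorrelated variables, whose number is of order $n^{|S|}$. Centering in each observation is an orthogonal projection and cannot increase their second moment. Therefore
$$\mathbb E\Big(\int A_S\prod_{i\in S}\zeta_i\,dx\Big)^2\lesssim n^{-|S|}\iint A_S(x)A_S(x')\prod_{i\in S}\mathbb E[\mathcal L_i(x;W)\mathcal L_i(x';W)]\,dx\,dx'.$$
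The integrand vanishes unless $|x-x'|_\infty\lesssim(\min_Sa_i)^{1/s}$. By Cauchy–Schwarz and (10), the right side is at most a constant times
$$B^2\big(\min_{i\in S}a_i\big)^\kappa\prod_{i\in S}\frac1{na_i^{1/\alpha_i}}.\tag{12}$$

*Terms with $|\mathcal I|\ge2$.* By Lemma 2 and $n\ge N$, each retained product has standard deviation $O(N^{-\lambda})$. Write $a_i=2^{-b_i}\varepsilon_i$. Since $pl_i<1$, we have $B\le2^{-c\sum b_i}$, so $O((\ln n)^{|\mathcal I|})$ products are retained. The omitted products give a bias of at most a constant times
$$\sum_{(b_i)}\min\big\{N^{-\lambda},2^{-c\sum b_i}\big\}\lesssim N^{-\lambda}(\ln n)^{|\mathcal I|}.$$

*Terms with $|\mathcal I|=1$.* Here (5) implies $l_i\le u$. As $\varepsilon\le a_*^p$, the bias is of order at most $\varepsilon^ua_*^{1-pl_i}\le a_*$. The calculation leading to (12) bounds the variance by $Ca_*^2/(na_*^{2+p})\le Ca_*^2$.

*Conclusion.* By Chebyshev's inequality, with unconditional probability at least $3/4$,
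$$|f^\circ(\delta)-f_\Delta(\delta)|\lesssim n^{-P/(2P+1)}+N^{-P\alpha}+N^{-\lambda}(\ln n)^C.\tag{13}$$
The number $\rho$ satisfies (3). Hence $\lambda\ge\rho$, and (13) is $O(n^{-\rho}(\ln n)^C)$. If $\kappa<\kappa^*$, then $\rho$ satisfies every inequality in (3) strictly. In that case $\lambda>\rho$ and $P\alpha>\rho$, so (13) is $O(n^{-P/(2P+1)})$.

The blocks in Step 4 have size of order $n/\ln n$. Each block estimate is thus within $C\bar r_n$ of $f_\Delta(\delta)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $n^{-2}$. A union bound covers the $n$ grid points. Since $f_\Delta$ is Lipschitz, interpolation adds $O(1/n)$. ∎

### A.4. Proof of Theorem 3

*A submodel.* Let $X$ be uniform, $Z$ a fair coin, and $U,\nu$ uniform on $[0,1]$, all independent. Take $m(x,z)=3z-1$, so that $D=Z$. Fix two smooth functions:

- $\psi$ is supported in $(-4,4)$ and equals one on $[-3,3]$;
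- $\chi$ is odd and supported in $[-1,1]$, with $|\chi|\le1$ and $\chi(t)=t$ for $|t|\le1/2$.

Let $q(0,x,\cdot)$ and $q(1,x,\cdot)$ be the quantile functions of the densities
$$\tfrac18[1+\theta(x)\psi'(y)]\ \text{ on }[-4,4],\qquad\tfrac1{16}[1+w(y,x)]\ \text{ on }[-8,8].$$
Here $w(\cdot,x)$ is smooth, is supported in $(-4,4)$, integrates to zero, and satisfies $|w|\le1/3$. Put $\bar w(y,x)=\int_{-\infty}^yw(t,x)\,dt$. In every construction below, $\theta$ and $\bar w$ tend to zero uniformly.

Equating ranks gives $2Y_0+2\theta(X)\psi(Y_0)=Y_1+\bar w(Y_1,X)$. If $|\Delta|\le5/4$, then $|Y_0|\le5/4+o(1)$ and $|Y_1|\le5/2+o(1)$. For such individuals, $\psi(Y_0)=1$, $\tau'\ge1/2$, and $\Delta=\theta(X)+[Y_1-\bar w(Y_1,X)]/2$. Hence Assumption 2-(iii) holds, and on $I^\eta$,
$$f_{\Delta|X}(\delta|x)=\frac18\cdot\frac{1+w(y,x)}{1-w(y,x)},\qquad\text{where }\ y-\bar w(y,x)=2[\delta-\theta(x)].\tag{14}$$
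For large $L$, membership in either class now requires only bounds on the relevant Hölder norms.

We use two standard facts (Tsybakov, 2009, Chapter 2).

- Suppose that two priors give values of $f_\Delta(0)$ lying in intervals $b_n$ apart, and that the induced laws of the data are within $1/2$ in total variation. Then $b_n$ is a lower rate.
- Suppose that $H\to\infty$ distributions have ITE densities pairwise $b_n$ apart. If their $n$-sample Kullback–Leibler divergences from one further such distribution are at most $(\ln H)/10$, then $b_n$ is a lower rate.

It suffices to treat each term of the claimed rates separately.

*The oracle term in (a) and (b).* Let $h=(\ln n/n)^{1/(2P+1)}$ and $\theta=0$. Take $w=0$ or $w=ch^P\chi((y-y_j)/h)$, with $H\asymp1/h$ disjoint supports in $[-1,1]$. These functions have bounded $P$-Hölder norm, and by (14) so do the ITE densities. The latter differ from $1/8$ on disjoint intervals, by an amount of order $h^P$. The divergences from $w=0$ are at most $Cc^2nh^{2P+1}=Cc^2\ln n$. A small $c$ gives the claim.

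*The second term in (a).* Only $\beta<1/2$ matters. Let $h=n^{-1/(2P+2-2\beta)}$, and for $x\in\{1,2\}$ let $u_x(t)=(-1)^{x-1}h^\beta\chi(t/h)/2$. Define $w$ by
$$w\Big(2t+\int_{-\infty}^tu_x,\ x\Big)=\frac{u_x(t)}{2+u_x(t)}.$$
The change of variable has slope $2+u_x\in[3/2,5/2]$. So $w(\cdot,x)$ is $\beta$-Hölder with a bounded constant. At the displayed argument, $\bar w=\int_{-\infty}^tu_x$. Thus $w(\cdot,x)$ integrates to zero, and (14) becomes $[1+u_x(\delta-\theta(x))]/8$.

Let $\theta(2)=0$, and let $\theta(1)$ be either $0$ or $cn^{-1/2}=ch^{P+1-\beta}$. Then
$$f_\Delta(\delta)=\frac18+\frac{h^\beta}{32}\Big[\chi\Big(\frac{\delta-\theta(1)}h\Big)-\chi\Big(\frac\delta h\Big)\Big].$$
The $j$th derivative of the second term is $O(h^{P-j})$ for each $j$, so its $P$-Hölder norm is bounded. The two values of $f_\Delta(0)$ differ by $ch^P/32$. The divergence is at most $Cn\theta(1)^2=Cc^2$. Pinsker's inequality, with a small $c$, completes the proof of (a).

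*Preparation for (b).* We may take the sample size to be Poisson with mean $2n$, since it then exceeds $n$ with probability tending to one. Given $a$, use the cubes of Section 2.3, whose volume is of order $a^\kappa$. Let $\varphi_\ell$ be the rescaling to cube $\ell$ of a fixed smooth function with values in $[0,1]$. We take this function to be supported inside the open unit cube and equal to one on a set of volume $3/4$. For $|\xi_\ell|\le1$, the function
$$\theta(x)=a\sum_\ell\xi_\ell\varphi_\ell(x)$$
has bounded $s$-Hölder norm. Given the parameters, the observations in different cubes and treatment arms form independent Poisson processes. Likelihood ratios and expectations below refer to the law with $\theta=0$ and $w=0$.

*The second term in (b).* Let $h=cn^{-2/((4+\kappa)P+1)}$ and $a=h^P/8$. Let the $\xi_\ell$ be independent symmetric signs. The two priors set $w(y,x)=\pm\theta(x)\chi(y/h)$, which satisfies the smoothness bounds. At $\delta=0$, the solution in (14) is $y=-2\theta+O(ah)$, and $|y|\le h/2$. Hence
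$$f_\Delta(0)=\frac18\mp\frac1{2h}\int\theta^2\,dx+O(a^2).$$
The priors are therefore separated by an amount of order $a^2/h\asymp h^{2P-1}$.

In one cube, let $\Lambda_d^+$ and $\Lambda_d^-$ be the likelihood ratios in arm $d$ for the two signs of its perturbation. Let $\bar\Lambda_d$ and $\tilde\Lambda_d$ be their half sum and half difference. The two mixtures have likelihood ratios $\bar\Lambda_0\bar\Lambda_1\pm\tilde\Lambda_0\tilde\Lambda_1$. The chi-square divergence of either from the law with ratio $\bar\Lambda_0\bar\Lambda_1$ is
$$\prod_{d=0}^1\mathbb E\frac{\tilde\Lambda_d^2}{\bar\Lambda_d}\le\prod_{d=0}^1\mathbb E\Big(\sqrt{\Lambda_d^+}-\sqrt{\Lambda_d^-}\Big)^2\lesssim(na^{2+\kappa})(nha^{2+\kappa}).$$
The last step holds because the squared Hellinger distance between Poisson processes is at most that between their intensities. Over all cubes, the divergence is at most $\exp(Cn^2ha^{4+\kappa})-1$, which is small for small $c$. So $h^{2P-1}$ is a lower rate.

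*The third term in (b).* Let $a=cn^{-\alpha}$, $H=\lceil\ln n\rceil$ and $h=a/H$. Under both priors take
$$w(y)=\frac d{dy}\Big[\frac2\pi h^{P+1}\sin\Big(\frac{\pi y}{2h}\Big)\psi(y)\Big].$$
This function has bounded $P$-Hölder norm and equals $h^P\cos(\pi y/(2h))$ on $[-3,3]$. Let the $H\xi_\ell$ be independent Binomial$(H,1/2)$ variables, each conditioned to be even under the first prior and odd under the second. By (14),
$$f_\Delta(0)=\frac18+\frac{h^P}4\int\cos\Big(\frac{\pi\theta(x)}h\Big)dx+O(h^{2P}).$$
Where some $\varphi_\ell$ equals one, the cosine is $1$ under the first prior and $-1$ under the second. The integral is thus at least $1/2$ in one case and at most $-1/2$ in the other. The separation is of order $h^P$.

The treated arm has the same law under both priors. In the untreated arm of one cube, the likelihood ratios satisfy $\mathbb E[\Lambda_\xi\Lambda_{\xi'}]=\exp(b\xi\xi')$, where $b\lesssim na^{2+\kappa}$. Take $c$ so small that $b\le1$. Let $d_r$ be the difference between the $r$th moments of $\xi_\ell$ under the two priors. Then $|d_r|\le1$. Also $d_r=0$ for $r<H$, because $\sum_j(-1)^j\binom Hjj^r=0$. The squared $L_2$ distance between the two mixture likelihood ratios is
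$$\sum_{r\ge H}\frac{b^rd_r^2}{r!}\le\frac2{H!}.$$
Summing over cubes, the total variation distance is $O(a^{-\kappa}/\sqrt{H!})$. This tends to zero, since $H!$ grows faster than any power of $n$. Hence $h^P\asymp n^{-P/(2+\kappa)}(\ln n)^{-P}$ is a lower rate. ∎
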